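\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ca}{\mathscr{C}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Cycles and the Capacity of PIR over Graphs and Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ non-colluding servers that store files according to a graph or a hypergraph. The optimal download, in units of one file, is at least the fractional matching number. For simple graphs we characterize when this bound is tight up to $o(N)$. In particular, a regular graph has capacity $(2-o(1))/N$ if and only if it has only $o(N)$ vertex-disjoint cycles.

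We also determine the loss caused by cycles, with the sharp constant. A vertex-transitive graph of girth $g\to\infty$ and arbitrary degree has capacity $\frac2N\big(1-\frac{1+o(1)}{g}\big)$. With high probability the same formula holds for a random $d$-regular graph, $3\le d=N^{o(1)}$, with $\log_{d-1}N$ in place of $g$.

For hypergraphs whose girth tends to infinity, every fractional vertex cover with entries at most $1/2$ is achievable as a vector of downloads, up to $o(1)$ per server. This gives the capacity of random replica placement. If $K$ groups of $m$ files are each placed on $r\ge2$ random servers, with $r,m$ fixed, $K/N\to\infty$ and $K=N^{1+o(1)}$, then with high probability the capacity is $(1+o(1))\frac{r-1}{(1-r^{-m})N}$.
\end{abstract}

\section{Introduction}
A private information retrieval (PIR) scheme \cite{CGKS} lets a user download a file from several servers so that no single server learns which file was wanted. When files are long, the relevant cost is the download, and the best ratio of file size to download is called the PIR capacity. Sun and Jafar \cite{SJ} found it for systems in which every server stores every file.

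Large storage systems keep only a few copies of each file. Raviv, Tamo and Yaakobi \cite{RTY} described such a system by a hypergraph, with the $N$ servers as vertices and the files as edges. The servers that hold a given file must together send at least one file length. Hence the total download is at least the fractional matching number $\nu^*$, and we call this the \emph{matching bound}. It limits the capacity to $2/N$ for regular graphs and to $r/N$ for regular $r$-uniform hypergraphs. Sadeh, Gu and Tamo \cite{SGT} proved the bound for graphs without collusion, and improved $2/N$ to $2/(N+1)$ for Hamiltonian vertex-transitive graphs. They asked for schemes for further families, such as regular graphs, and for an extension to hypergraphs.

The capacity is known for cycles \cite{BU}, paths \cite{KMMTU} and the star with four leaves \cite{YJ}. Ge \emph{et al.} \cite{GWXZ} achieved rate $(4/3-o(1))/N$ on every graph, and showed that the complete graph has capacity at most $(1+o(1))/((e-2)N)$. Shanbhag and Krishnan \cite{SK} achieved rate at least $2/(2N-\alpha)$ on graphs with independence number $\alpha$. With $r$ copies of each file, Jia and Jafar \cite{JJ} achieved rate $(r-1)/N$. Already for cubic graphs, these rates are a constant factor away from the matching bound.

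We show that for regular graphs the gap between the capacity and the matching bound is governed by short cycles. We have three main results.

\begin{enumerate}
\item[1)] \emph{When the matching bound is tight.} For an arbitrary sequence of simple graphs, the optimal download is $\nu^*+o(N)$ if and only if one can delete $o(N)$ vertices so that the girth tends to infinity and the non-isolated vertices have a perfect matching.

\item[2)] \emph{The price of cycles.} Every graph of girth $g$ has a scheme with download $\frac N2\big(1+\frac{1+o(1)}g\big)$, where $o(1)\to0$ as $g\to\infty$, uniformly in $N$ and in the degrees. Both terms are optimal for every vertex-transitive graph. Thus the correction found in \cite{SGT} is determined by the shortest cycle, and Hamiltonicity is not needed. We also find both terms for random $d$-regular graphs with $3\le d=N^{o(1)}$.

\item[3)] \emph{Arbitrary replication.} On hypergraphs of large girth, with arbitrary degrees and edge sizes, the covering inequalities behind the matching bound are asymptotically the only constraints, provided that no server is to send more than half a file. As a consequence we obtain the asymptotic capacity of random replica placement, in the range given in Table~\ref{table}.
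\end{enumerate}

The converse bounds hold for all schemes. The schemes are linear, perfectly private and have zero error. Like the complete graph schemes of \cite{SGT,GWXZ}, they decode a symbol by adding answers in which all unwanted files cancel. Here the cancellation spreads from the desired file along a tree, and the difficulty is to stop it at a cost that does not grow with the degrees. We thin the tree until each far server is rarely reached, and then merge it into a sparse random subgraph. For the sharp constant we use, about equally often, a ball around the desired file and the complement of such a ball.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|p{6.1cm}|p{6cm}|l|}
\hline
System on $N$ servers & Capacity & Reference\\ \hline\hline
Regular graph & $\frac{2-o(1)}N$ iff $o(N)$ vertex-disjoint cycles & Theorem~\ref{thm-char}\\ \hline
Vertex-transitive graph, girth $g\to\infty$ & $\frac2N\big(1-\frac{1+o(1)}g\big)$ & Theorem~\ref{thm-girth}\\ \hline
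Random $d$-regular graph, $3\le d=N^{o(1)}$ & $\frac2N\big(1-\frac{1+o(1)}{\log_{d-1}N}\big)$ & Theorem~\ref{thm-rr}\\ \hline
Regular $r$-uniform hypergraph, $r\ge3$, girth $g\ge8$ & $\frac rN\big(1-O(r2^{-g/4})\big)$ & Corollary~\ref{cor-uniform}\\ \hline
$K$ groups of $m$ files, each on $r$ random servers; $r,m$ fixed, $N\ll K=N^{1+o(1)}$ & $(1+o(1))\frac{r-1}{(1-r^{-m})N}$ & Theorem~\ref{thm-placement}\\ \hline
\end{tabular}
\caption{Main results. Those on random systems hold with high probability.}\label{table}
\end{table}

Section~\ref{sec-model} fixes the model, and Section~\ref{sec-upper} proves the upper bounds on the capacity of graphs. Section~\ref{sec-hyper} constructs the schemes for hypergraphs. Section~\ref{sec-graph} gives the sharper scheme for graphs and completes the characterization. Section~\ref{sec-end} lists open questions.

\section{Problem statement and notations}\label{sec-model}
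Let $G=(V,E)$ be a hypergraph with $N$ vertices and edges of size at least two. Parallel edges are allowed, but a \emph{graph} is always simple. Let $E_v$ be the set of edges containing $v$. A \emph{cycle} of length $k\ge2$ consists of distinct vertices $v_1,\dots,v_k$ and distinct edges $e_1,\dots,e_k$ with $v_i,v_{i+1}\in e_i$, indices taken modulo $k$. The \emph{girth} is the least length of a cycle, and is infinite if there is none. A \emph{fractional cover} is a vector $y\ge0$ with $\sum_{v\in e}y_v\ge1$ for all $e\in E$. By duality, the least weight of a fractional cover is the fractional matching number $\nu^*(G)$. The matching number is $\nu(G)$. Regular hypergraphs are assumed to have positive degree.

Each edge $e$ carries a file $W_e$, stored on the servers in $e$. The files are independent and uniform in $\mathbb F_2^L$, and we write $W_F=(W_e)_{e\in F}$. The user chooses $\theta\in E$ uniformly and sends queries $\Q=(Q_v)_{v\in V}$, where $(\theta,\Q)$ is independent of the files. Server $v$ returns a function $A_v$ of $Q_v$ and $W_{E_v}$. Two conditions are required.

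\step{Reliability:} $W_\theta$ is a function of $\theta$, $\Q$ and the answers.

\step{Privacy:} For each $v$, the query $Q_v$ is independent of $\theta$.

\medskip
The \emph{download} from server $v$ is $x_v=H(A_v)/L$. The optimal total download and the capacity are
\[
D(G)=\inf\sum_{v\in V}x_v,\qquad \Ca(G)=\frac1{D(G)},
\]
where the infimum is over all schemes and all $L$. We set $D(G)=0$ if $E$ is empty. Every graph satisfies $D(G)\le N$ \cite{RTY}. We also use the following fact, proved for graphs in \cite{KMMTU}.

\begin{observation}\label{obs-sub}
If the edges of $G$ are partitioned into $G_1$ and $G_2$, then $D(G)\le D(G_1)+D(G_2)$. In particular, adding one file increases $D$ by at most $1$.
\end{observation}

To see this, run a scheme for each part independently, and ask for a fixed file in the part that does not contain $\theta$.

\section{Upper bounds for the PIR capacity}\label{sec-upper}
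We first derive inequalities for the downloads along paths and cycles. We then apply them to symmetric graphs, to random regular graphs, and to graphs that nearly attain the matching bound.

\subsection{Bounding the downloads along paths and cycles}
Fix a scheme. For $v\in e$ put
\[
a(v,e)=H(A_v\mid Q_v,W_{E\setminus\{e\}})/L\le x_v.
\]
The following lemma is the chain rule argument of \cite{BU,SGT}, stated for an arbitrary set of files.

\begin{lemma}\label{lem-order}
\begin{enumerate}
\item[(i)] For every edge $e$ we have $\sum_{v\in e}a(v,e)\ge1$. Hence $x$ is a fractional cover and $D(G)\ge\nu^*(G)$.
\item[(ii)] Let $f\in F\subseteq E$, and let $U$ be the union of the edges in $F$. Suppose that $e_1,\dots,e_k\in F\setminus\{f\}$, that $v_i\in e_i$, and that $v_j\notin e_i$ for $j<i$. Then
\[
\sum_{v\in U}x_v\ge1+\sum_{i=1}^k a(v_i,e_i).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Condition throughout on $\theta=f$. The law of $Q_v$ is unchanged by privacy, and $\Q$ is independent of the files. So we still have $H(A_v)=Lx_v$ and $H(A_v\mid\Q,W_{E\setminus\{e\}})=La(v,e)$.

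Let $Y=(\Q,W_{E\setminus F})$. The answers outside $U$ are functions of $Y$, so $W_f$ is a function of $Y$ and $A_U=(A_v)_{v\in U}$. Since $W_f$ is independent of $Y$,
\[
\sum_{v\in U}H(A_v\mid Y)\ge H(A_U\mid Y)=L+H(A_U\mid Y,W_f).
\]
Taking $F=\{f\}$ gives (i). For (ii), the last term is at least
\[
\sum_{i=1}^kH(A_{v_i}\mid Y,W_f,A_{v_1},\dots,A_{v_{i-1}}).
\]
The conditioning in the $i$-th summand is a function of $(\Q,W_{E\setminus\{e_i\}})$. That summand is therefore at least $La(v_i,e_i)$.
\end{proof}

\begin{corollary}\label{cor-local}
Every scheme for a graph satisfies the following inequalities, in which the paths and cycles need not be induced:
\begin{align}
x_u+x_v+2x_w&\ge2 &&\text{for every path }u,v,w,\label{eq-p3}\\
3x_u+2x_v+2x_w+3x_z&\ge5 &&\text{for every path }u,v,w,z,\label{eq-p4}\\
\sum_{v\in C}(2x_v-1)&\ge1 &&\text{for every cycle }C.\label{eq-cycle}
\end{align}
\end{corollary}

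\begin{proof}
Apply Lemma~\ref{lem-order} with $F$ the edge set of the path or cycle. For \eqref{eq-p3}, take $f=uv$ to get $x_u+x_v+x_w\ge1+a(v,vw)\ge2-x_w$.

For \eqref{eq-p4}, the choices $f=uv$ and $f=wz$ show that $x_u+x_v+x_w+x_z$ is at least each of
\[
1+a(v,vw)+a(w,wz)\qquad\text{and}\qquad1+a(w,vw)+a(v,uv).
\]
Add the two bounds, and use $a(v,vw)+a(w,vw)\ge1$, $a(w,wz)\ge1-x_z$ and $a(v,uv)\ge1-x_u$.

For \eqref{eq-cycle}, let $C$ have edges $e_i=v_iv_{i+1}$, $1\le i\le k$, and take $f=e_k$. Listing the other edges forwards and then backwards shows that $\sum_{v\in C}x_v$ is at least each of $1+\sum_{i<k}a(v_i,e_i)$ and $1+\sum_{i<k}a(v_{i+1},e_i)$. These two quantities add up to at least $k+1$.
\end{proof}

Inequality \eqref{eq-cycle} is the converse for cycles from \cite{BU}, applied to a subgraph as in \cite{GWXZ}.

\subsection{Bounding the capacity of vertex-transitive and random regular graphs}

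\begin{theorem}\label{thm-vt}
Let $G$ be a graph of finite girth $g$ in which every vertex lies on the same number of shortest cycles, for example a vertex-transitive graph. Then $D(G)\ge\frac N2\big(1+\frac1g\big)$.
\end{theorem}

\begin{proof}
A uniformly random shortest cycle contains each vertex with probability $g/N$. Averaging \eqref{eq-cycle} gives $\frac gN\sum_v(2x_v-1)\ge1$.
\end{proof}

Since $g\le N$, this contains the bound $\Ca(G)\le2/(N+1)$ of \cite{SGT}, with no assumption of Hamiltonicity.

A random regular graph has a few very short cycles, but they cover a negligible part of it. The relevant length is given by the next lemma, which is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem-random}
Let $G$ be a uniformly random $d$-regular graph, where $3\le d=N^{o(1)}$ and $dN$ is even. Fix $0<\varepsilon<1$, and put
\[
\ell=\log_{d-1}N,\qquad k=\lceil(1+\varepsilon)\ell\rceil,\qquad \mu=(d-1)^k/N.
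\]
Let $X_v$ be the number of directed $k$-cycles through $v$. With high probability,
\begin{enumerate}
\item[(i)] $G$ has at most $N^{1-\varepsilon/2}$ cycles of length at most $(1-\varepsilon)\ell$;
\item[(ii)] $\sum_v|X_v/\mu-1|\le N^{1-\varepsilon/3}$.
\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor-rr}
In the setting of Lemma~\ref{lem-random}, with high probability $D(G)\ge\frac N2\big(1+\frac{1-o(1)}k\big)$.
\end{corollary}

\begin{proof}
Given a scheme, let $y_v=\min\{2x_v-1,k\}\in[-1,k]$. The sum of $y$ over any $k$-cycle is at least $1$. This follows from \eqref{eq-cycle} if no term was truncated, and otherwise the sum is at least $k-(k-1)$. Summing over directed $k$-cycles gives $\sum_vX_vy_v\ge\frac1k\sum_vX_v$. By Lemma~\ref{lem-random}(ii) and $k=O(\log N)$,
\[
\sum_v(2x_v-1)\ge\sum_vy_v\ge\sum_v\frac{X_v}\mu y_v-kN^{1-\varepsilon/3}\ge(1-o(1))\frac Nk.\qedhere
\]
\end{proof}

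\subsection{Graphs that nearly attain the matching bound}

\begin{theorem}\label{thm-structure}
Let $G$ be a graph with $D(G)<\nu^*(G)+\eta^2N$, where $0<\eta\le1/3$. There is a set $X$ of at most $4\eta N$ vertices such that $G-X$ has girth greater than $1/(14\eta)$ and its non-isolated vertices have a perfect matching.
\end{theorem}

\begin{proof}
Some maximum fractional matching consists of vertex-disjoint edges of weight $1$ and odd cycles with edge weights $1/2$ \cite{LP}. Suppose that it has $c$ cycles. Then $\nu\ge\nu^*-c/2$, while Lemma~\ref{lem-order}(i) and \eqref{eq-cycle} give $D\ge\nu^*+c/2$. Hence $D-\nu\le2(D-\nu^*)<2\eta^2N$.

Fix a maximum matching $M$ and a scheme with $\sum_vx_v<\nu+2\eta^2N$. Define the \emph{slack} of an edge $uv\in M$ as $\sigma_{uv}=x_u+x_v-1$, and the slack of an unmatched vertex $w$ as $x_w$. The slacks are nonnegative, and their sum is less than $2\eta^2N$. Let $X$ consist of the unmatched vertices of slack at least $\eta$, and of both ends of every edge of $M$ of slack at least $\eta$. Then $|X|\le4\eta N$.

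Suppose that an unmatched vertex $w\notin X$ has a neighbor $v\notin X$. Since $M$ is maximum, $v$ is matched to some $u$. Then \eqref{eq-p3} gives $1\le\sigma_{uv}+2x_w<3\eta$, a contradiction. Thus the remaining edges of $M$ cover all non-isolated vertices of $G-X$.

Now let $v$ lie on a cycle $C$ of $G-X$. It has a neighbor $w$ on $C$ with $vw\notin M$. Let $uv,wz\in M$. Inequalities \eqref{eq-p3} and \eqref{eq-p4} read
\[
x_w\ge\tfrac12(1-\sigma_{uv}),\qquad x_v+x_w\le1+3\sigma_{uv}+3\sigma_{wz}.
\]
So $2x_v-1<14\eta$ for every $v\in C$, and \eqref{eq-cycle} gives $|C|>1/(14\eta)$.
\end{proof}

\section{Retrieval schemes for hypergraph-based PIR systems}\label{sec-hyper}
By Lemma~\ref{lem-order}, the downloads of any scheme form a fractional cover. The main theorem of this section goes in the opposite direction.

\begin{theorem}\label{thm-cover}
Let $G$ be a hypergraph of girth at least $g\ge8$, and let $y$ be a fractional cover with $y_v\le1/2$ for all $v$. There is a scheme with
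\[
x_v\le y_v+O\Big(\frac{\log g}g\Big)\qquad\text{for all }v\in V.
\]
If $y_v\le1/3$ for all $v$, the error term can be replaced by $O(2^{-g/4})$. The implied constants are absolute.
\end{theorem}

\begin{remark}
The constant $1/2$ cannot be raised. On a path with three vertices, the cover $(1-p,p,1-p)$ violates \eqref{eq-p3} whenever $p>1/2$.
\end{remark}

A regular $r$-uniform hypergraph has $\nu^*=N/r$, so the cover $y_v=1/r$ gives the following.

\begin{corollary}\label{cor-uniform}
If $G$ is regular and $r$-uniform, with $r\ge3$ and girth at least $g\ge8$, then
$\frac rN\big(1-O(r2^{-g/4})\big)\le\Ca(G)\le\frac rN$.
\end{corollary}

The proof of Theorem~\ref{thm-cover} rests on two lemmas, both of which are used again in Section~\ref{sec-graph}.

\subsection{From random patterns to schemes}
A \emph{request} is a pair $(v,S)$ with $S\subseteq E_v$. It asks server $v$ for a sum of one symbol from each file in $S$. Each element of $S$ is an \emph{occurrence} of that edge. The following notion is a version of the recovery patterns of \cite{GWXZ}.

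\begin{definition}
A \emph{pattern} for $\theta$ is a finite list of requests with one designated occurrence of $\theta$, in which all other occurrences are split into pairs. Each pair consists of two occurrences of the same edge at different servers. The server of the designated occurrence is the \emph{root}.
\end{definition}

The \emph{load} of a random list of requests at $v$ is the measure that assigns to each $S\subseteq E_v$ the expected number of requests $(v,S)$. We compare measures pointwise and write $\|\cdot\|$ for total mass.

\begin{lemma}\label{lem-pattern}
For each server $v$, let $\Lambda_v$ be a measure on the subsets of $E_v$. Suppose that every $\theta\in E$ has a random pattern, with finitely many outcomes, whose load at each $v$ is at most $\Lambda_v$. Then for every $\varepsilon>0$ there is a scheme with $x_v\le\|\Lambda_v\|+\varepsilon$ for all $v$.
\end{lemma}

\begin{proof}
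Approximate all probabilities by rationals with a common denominator $T$. This gives a list of $T$ patterns for each $\theta$. Let $n_v(S)$ be the maximum, over $\theta$, of the number of requests $(v,S)$ in this list. For a fine enough approximation, $\sum_Sn_v(S)\le T(\|\Lambda_v\|+\varepsilon)$. Add dummy requests so that every list contains $(v,S)$ exactly $n_v(S)$ times.

Let each file consist of $T$ symbols of a large field of characteristic $2$. Fix a Reed--Solomon code of dimension $T$ whose length is at least the number of occurrences in a list. A server can compute any coordinate of the encoding of a file that it stores. The scheme is as follows.
\begin{itemize}
\item[(a)] In the list for $\theta$, the user assigns a code coordinate to each pair, each designated occurrence and each dummy occurrence. For each file this is done by a uniformly random injection, independently of the other files.
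\item[(b)] Server $v$ receives its requests, sorted by $S$, with their coordinates. Ties are broken before the coordinates are drawn.
\item[(c)] For each request, the server returns the sum of the specified coded symbols.
\end{itemize}

\step{Rate:} Server $v$ returns $\sum_Sn_v(S)$ symbols, and a file has $T$ symbols.

\step{Privacy:} The sequence of sets sent to $v$ does not depend on $\theta$. The two members of a pair are at different servers. So for each file, $v$ sees a uniformly random sequence of distinct coordinates, of a fixed length, and these sequences are independent.

\step{Reliability:} Adding the answers to one pattern cancels every pair and leaves the designated symbol. The user thus obtains $T$ distinct coordinates of the encoding of $W_\theta$, which determine $W_\theta$.
\end{proof}

Let $B_p$ denote the law of a random subset of $E_v$ that contains each edge independently with probability $p$. In particular, $B_1$ is the point mass at the \emph{full} request $(v,E_v)$. Conditioning $B_p$ to contain a given edge yields a measure bounded by $B_p/p$. This bound does not depend on the edge or on the degree of $v$, which is why our estimates are uniform in the degrees.

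\subsection{Closing a tree of requests}\label{sec-close}
Let $G$ have girth at least $g\ge8$, put $R=\lfloor g/2\rfloor-2$, and fix $\theta$. The \emph{depth} of a server is its distance from the set $\theta$. There is no cycle of length at most $2R+3$, so up to depth $R+1$ the hypergraph looks like a tree. More precisely:
\begin{itemize}
\item Each server of depth at most $R+1$ has a unique \emph{parent edge} leading towards $\theta$. At depth $0$ this edge is $\theta$.
\item If $v$ has depth $k\le R$, call its other edges \emph{child edges}. All other servers in a child edge have depth $k+1$, and it is their parent edge.
\item Consequently, a server of depth greater than $R$ lies in at most one edge that contains a server of depth at most $R$.
\end{itemize}
Also, two edges share at most one server.

A tree of requests grown from $\theta$ to depth $R$ leaves some parent edges unpaired. The next lemma supplies their partners.

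\begin{lemma}\label{lem-close}
Let $Z$ be a random set of servers of depth $R$ with $\Pr(v\in Z)\le\eta^2$ for all $v$, where $0<\eta\le1/2$. There is a random list of requests, coupled with $Z$, with the following properties. Each $v\in Z$ has one unpaired occurrence of its parent edge, all other occurrences are paired, and the load at every server is at most $2\eta B_{\eta/2}$.
\end{lemma}

\begin{proof}
Let $U$ contain each server of depth greater than $R$ with probability $\eta$. For each edge $e$ containing a server of depth greater than $R$, choose a random matching $M_e$ on the servers of $e$ that covers each of them with probability exactly $1/2$. Such a matching exists: a uniformly random maximum matching covers each server with probability at least $2/3$, and we may discard it with a suitable probability. All these choices are independent of each other and of $Z$.

Each $v\in U\cup Z$ gets one request. It consists of the edges $e$ for which $M_e$ matches $v$ to a server of $U\cup Z$, together with the parent edge if $v\in Z$. The matchings provide the required pairing.

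Put $q=\eta/2$. Given $v\in Z$, the request of $v$ contains its parent edge, and each child edge independently with probability $q$. So its load is at most $\eta^2B_q/q=2\eta B_q$.

Now let $v$ have depth greater than $R$, and condition on $v\in U$. Its edges enter the request independently, since they share no other server and at most one of them meets depth $R$. That edge enters with probability at most $q$, and each of the others with probability exactly $q$. The load is therefore at most $\eta B_q/(1-q)\le2\eta B_q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-cover}]
Let $\beta=\max_vy_v/(1-y_v)\le1$, and let $0<\delta\le1$ be chosen below. Given $\theta$, we build a pattern as follows.
\begin{itemize}
\item[(a)] Choose the root $z\in\theta$ with probability proportional to $y_z$, and call it \emph{reached}.
\item[(b)] A reached server $v$ of depth less than $R$ gets a request containing its parent edge, and each child edge independently with probability $\delta$. For every included child edge $e$, choose one $u\in e\setminus\{v\}$ with probability proportional to $y_u$, and call it reached.
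\item[(c)] Apply Lemma~\ref{lem-close} to the set $Z$ of reached servers of depth $R$.
\end{itemize}
Each edge included as a child edge in (b) is paired with its occurrence at the chosen server $u$. The edge $\theta$ occurs only at the root. So this is a pattern.

A server $v$ of depth $k\le R$ is reached with probability at most $y_v(\beta\delta)^k$. For $k=0$ this holds because $y$ is a cover. For the inductive step, $u$ is chosen in (b) with probability at most $y_u/(1-y_v)$, and
\[
y_v(\beta\delta)^k\cdot\delta\cdot\frac{y_u}{1-y_v}\le y_u(\beta\delta)^{k+1}.
\]
If $(\beta\delta)^R\le\eta^2\le1/4$, the load at $v$ is therefore at most
\[
\Lambda_v=\frac{y_v}\delta B_\delta+2\eta B_{\eta/2},
\]
which does not depend on $\theta$.

In general, take $\delta=R^{-2/R}$ and $\eta=1/R$, so that $\|\Lambda_v\|=y_v+O(\log g/g)$. If all $y_v\le1/3$, then $\beta\le1/2$, and we take $\delta=1$ and $\eta=2^{-R/2}$. Lemma~\ref{lem-pattern} completes the proof.
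\end{proof}

\subsection{Random replica placement}
Let $G^{(m)}$ be obtained from $G$ by storing $m$ files $W_{e,1},\dots,W_{e,m}$ on every edge $e$, and put
\[
c_{r,m}=1+\frac1r+\dots+\frac1{r^{m-1}}.
\]
By \cite{SJ}, this is the optimal download when $m$ files are fully replicated on $r$ servers.

\begin{theorem}\label{thm-placement}
Fix $r\ge2$ and $m\ge1$. Let $G$ consist of $K$ independent uniformly random $r$-subsets of the $N$ servers, where $K/N\to\infty$ and $K=N^{1+o(1)}$. With high probability,
\[
\Ca(G^{(m)})=(1+o(1))\frac r{c_{r,m}N}=(1+o(1))\frac{r-1}{(1-r^{-m})N}.
\]
\end{theorem}

The main term equals $r/N$ for $m=1$, and it tends to the rate $(r-1)/N$ of \cite{JJ} as $m$ grows. To handle $m>1$ we combine our patterns with the scheme of \cite{SJ}. For $r=2$, such a lifting is due to Kong \emph{et al.} \cite{KMMTU}.

\begin{lemma}\label{lem-lift}
In Lemma~\ref{lem-pattern}, suppose that $G$ is $r$-uniform and that the root is always uniformly distributed on $\theta$. Then $G^{(m)}$ has a scheme with $x_v\le c_{r,m}(\|\Lambda_v\|+\varepsilon)$ for all $v$.
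\end{lemma}

\begin{proof}
Let $W_{\theta,i}$ be the desired file. Choose the rational approximation so that each server of $\theta$ is the root of exactly $T/r$ patterns. For every nonempty $I\subseteq\{1,\dots,m\}$, take $(r-1)^{|I|-1}$ copies of the padded list for $\theta$, said to be of \emph{type} $I$. In such a copy, an occurrence of $e$ stands for a sum of one coded symbol from each $W_{e,j}$, $j\in I$. Files now have $r^{m-1}T$ symbols, and the code is enlarged accordingly.

Assign fresh coordinates as before, except to the designated occurrences of types $I\ni i$ with $|I|\ge2$. A server $z\in\theta$ has $(r-1)^{|I|-1}T/r$ designated occurrences of such a type $I$. The other $r-1$ servers of $\theta$ together have equally many of type $I\setminus\{i\}$. Fix a bijection between these two sets. Each occurrence in the first set receives a fresh coordinate for $W_{\theta,i}$, and copies its other coordinates from its image.

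No server sees a coordinate of a file twice, so privacy follows as before. The user learns every designated sum, and subtraction yields $T\sum_{I\ni i}(r-1)^{|I|-1}=r^{m-1}T$ distinct coded symbols of $W_{\theta,i}$. Finally, the number of copies is $(r^m-1)/(r-1)=r^{m-1}c_{r,m}$, which gives the stated download.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-placement}]
The expected number of $k$-cycles in $G$ is at most $(r^2K/N)^k$. So for fixed $g$, with high probability we can delete at most $\sqrt N$ edges and obtain girth at least $g$. The patterns of Theorem~\ref{thm-cover} for $y_v=1/r$ have uniform roots. Lemma~\ref{lem-lift} and Observation~\ref{obs-sub} give
\[
D(G^{(m)})\le c_{r,m}N\Big(\frac1r+O\Big(\frac{\log g}g\Big)\Big)+m\sqrt N,
\]
and $g$ may be taken arbitrarily large.

For the converse, take any scheme and an edge $e$. Fixing the contents of all files on the other edges gives a scheme for $m$ fully replicated files on $r$ servers. Averaging over these contents and using \cite{SJ}, we get $\sum_{v\in e}x_v\ge c_{r,m}$.

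The degrees of $G$ are binomial with mean $d=rK/N\to\infty$. Fix $\varepsilon>0$. By the inequalities of Chebyshev and Markov, with high probability only $o(K)$ edges contain a server of degree above $(1+\varepsilon)d$. Summing over the other edges gives $(1+\varepsilon)d\sum_vx_v\ge(1-o(1))Kc_{r,m}$. As $\varepsilon$ is arbitrary, $D(G^{(m)})\ge(1-o(1))c_{r,m}N/r$.
\end{proof}

\section{Retrieval schemes for graph-based PIR systems}\label{sec-graph}
We now give a more economical scheme for graphs, which meets the bound of Theorem~\ref{thm-vt} in both terms.

\subsection{A scheme with the optimal second-order term}

\begin{theorem}\label{thm-girth}
Every graph of girth at least $g\ge3$ satisfies
\[
D(G)\le\frac N2\Big(1+\frac1g+O\Big(\frac{\sqrt{\log g}}{g^{3/2}}\Big)\Big),
\]
with an absolute implied constant. Consequently, every vertex-transitive graph of finite girth $g$ has capacity
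\[
\Ca(G)=\frac2N\Big(1-\frac1g+O\Big(\frac{\sqrt{\log g}}{g^{3/2}}\Big)\Big).
\]
\end{theorem}

The idea is to send full requests to a ball of random radius around one end of $\theta$, as in region growing for multicuts \cite{GVY}. A server pays extra only when it is near the boundary. The radius can range up to about $g/2$, and balls alone would give $2/g$ in place of $1/g$. We therefore also use complements of balls. Near the boundary of a ball a request contains the parent edge, and near the boundary of a complement it does not. So the two kinds of request use disjoint parts of a single measure $B_\delta$, and the extra cost is halved.

\begin{proof}
The second statement follows from the first and Theorem~\ref{thm-vt}. Since $D(G)\le N$, we may assume that $g$ is large. Keep the notation of Section~\ref{sec-close}, and put
\[
s=\sqrt{\frac{\ln g}g},\quad\delta=1-s,\quad h=\Big\lceil\frac{4\ln g}s\Big\rceil,\quad n=R-h,\quad t=\frac1{2+4ns},\quad\lambda=st,\quad\eta=g^{-2}.
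\]
Then $n=g/2-O(\sqrt{g\log g})$ and $s\le1/2$. Moreover,
\begin{equation}\label{eq-par}
t+2n\lambda=\tfrac12,\qquad\lambda\le\frac1{4n},\qquad s^h\le\delta^h\le\eta^2.
\end{equation}

\step{The patterns:} The \emph{branch} of an end $z$ of $\theta$ consists of $z$ and its descendants up to depth $R$. The two branches are disjoint. We choose an end $z$, a kind (inner or outer) and a radius $\rho$. For each $z$, the inner pattern of radius $0$ has probability $t$. For each $z$ and each $1\le\rho\le n$, the inner and outer patterns of radius $\rho$ have probability $\lambda$ each. By \eqref{eq-par} these probabilities sum to $1$.
\begin{itemize}
\item[(a)] \emph{Inner pattern.} In the branch of $z$, servers of depth less than $\rho$ get full requests, and servers of depth $\rho$ are \emph{reached}. A reached server of depth less than $R$ gets its parent edge, and each child edge independently with probability $\delta$. Its children along included edges are reached. Lemma~\ref{lem-close} is applied to the reached servers of depth $R$. The root is $z$.

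\item[(b)] \emph{Outer pattern.} In the branch of $z$, servers of depth less than $\rho$ get no request, and servers of depth $\rho$ are \emph{cut}. A cut server of depth less than $R$ gets each child edge independently with probability $\delta$, and does not get its parent edge. Its children along omitted edges are cut. A cut server of depth $R$ gets all its edges except the parent edge. Every other server of $G$ gets a full request. The root is the other end of $\theta$.
\end{itemize}
In both cases $\theta$ occurs once, and every other edge occurs at both of its ends or at neither. So these are patterns.

\step{The loads:} Let $v$ have depth $k\le R$ and lie in the branch of $z$. The full requests prescribed for $v$ by inner patterns at $z$, outer patterns at $z$, and outer patterns at the other end have total probability at most
\[
\max\{n-k,0\}\lambda+\min\{k,n\}\lambda+n\lambda=2n\lambda.
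\]
A server of depth greater than $R$ gets a full request from every outer pattern, again with total probability $2n\lambda$.

For $k\le n$, the probability that $v$ is reached is
\[
t\delta^k+\lambda\sum_{j=0}^{k-1}\delta^j=t,
\]
and for $k\ge n$ it is $t\delta^{k-n}$. The probability that $v$ is cut is
\[
\lambda\sum_{\rho=1}^{\min\{k,n\}}s^{k-\rho}\le\frac{st}\delta\,s^{\max\{k-n,0\}}.
\]
Suppose that $k<R$. If $v$ is reached, its request has law $B_\delta/\delta$ restricted to the sets containing the parent edge. If $v$ is cut, its request has law $B_\delta/s$ restricted to the sets omitting the parent edge. These two families of sets are disjoint, so the two loads together are at most $(t/\delta)B_\delta$.

For $k=R$, both probabilities are at most $\eta^2$ by \eqref{eq-par}. Lemma~\ref{lem-close} therefore applies, where in an outer pattern we take $Z=\emptyset$ and discard the resulting requests. Altogether, the load at any server is at most
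\[
2n\lambda B_1+\frac t\delta B_\delta+2\eta B_{\eta/2},
\]
plus a mass of at most $\eta^2$ on one set $E_v\setminus\{f\}$, where the edge $f$ depends on $\theta$.

\step{Removing the dependence on $\theta$:} Delete each edge other than $\theta$ from all requests, independently with probability $\eta$. The result is still a pattern. If $\theta$ were subject to deletion too, each $B_p$ would become $B_{p(1-\eta)}$. The point mass at $E_v\setminus\{f\}$ would become $B_{1-\eta}$ conditioned to omit $f$, which is at most $B_{1-\eta}/\eta$. Sparing $\theta$ amounts to conditioning on an event of probability $1-\eta$. Hence, for every $\theta$, the load is at most
\[
\Lambda_v=\frac1{1-\eta}\Big((2n\lambda+\eta)B_{1-\eta}+\frac t\delta B_{\delta(1-\eta)}+2\eta B_{\eta(1-\eta)/2}\Big).
\]

\step{Rate:} Since $t/\delta=t+\lambda/\delta$, we obtain from \eqref{eq-par}
\[
\|\Lambda_v\|\le\frac1{1-\eta}\Big(\frac12+\frac1{4n\delta}+3\eta\Big)=\frac12+\frac1{2g}+O\Big(\frac{\sqrt{\log g}}{g^{3/2}}\Big).
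\]
Lemma~\ref{lem-pattern} now gives a private and reliable scheme with the claimed download.
\end{proof}

\begin{theorem}\label{thm-rr}
Let $G$ be a uniformly random $d$-regular graph, where $3\le d=N^{o(1)}$ and $dN$ is even. With high probability,
\[
\Ca(G)=\frac2N\Big(1-\frac{1+o(1)}{\log_{d-1}N}\Big).
\]
\end{theorem}

\begin{proof}
Here $\ell=\log_{d-1}N\to\infty$. Fix $0<\varepsilon<1$, and delete one edge from each cycle of length at most $(1-\varepsilon)\ell$. Lemma~\ref{lem-random}(i), Theorem~\ref{thm-girth} and Observation~\ref{obs-sub} give, with high probability,
\[
D(G)\le\frac N2\Big(1+\frac{1+o(1)}{(1-\varepsilon)\ell}\Big)+N^{1-\varepsilon/2}.
\]
The last term is $o(N/\ell)$. Combine this with Corollary~\ref{cor-rr}, and let $\varepsilon\to0$.
\end{proof}

\subsection{When the matching bound is tight}
The set $X$ in Theorem~\ref{thm-structure} is small, but it may store most of the files. The next lemma shows that these files are cheap nevertheless. It follows the star schemes of \cite{YJ,SK}, with one random set of leaves shared by all centers.

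\begin{lemma}\label{lem-hub}
For every graph $G$ and every $X\subseteq V$, we have $D(G)\le D(G-X)+4\sqrt{|X|N}$.
\end{lemma}

\begin{proof}
Assume $X\neq\emptyset$. The edges inside $X$ cost at most $|X|\le\sqrt{|X|N}$. By Observation~\ref{obs-sub}, it remains to treat the bipartite graph of edges between $X$ and $V\setminus X$.

Let $\theta=ab$ with $a\in X$, and put $p=\frac12\sqrt{|X|/N}$. Let $U$ contain each server outside $X\cup\{b\}$ independently with probability $p$. Each server in $U$ gets a full request. Each $v\in X$ gets its edges to $U$, together with $\theta$ if $v=a$. This is a pattern with root $a$.

The load outside $X$ is at most $pB_1$. At $v\in X$ the request has law $B_p$, conditioned on the status of the edge $vb$ if that edge exists. So the load there is at most $B_p/p$. By Lemma~\ref{lem-pattern}, the bipartite graph costs at most $pN+|X|/p=\frac52\sqrt{|X|N}$.
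\end{proof}

\begin{theorem}\label{thm-char}
For any sequence of graphs $G$ with $N\to\infty$, the following are equivalent.
\begin{enumerate}
\item[(i)] $D(G)=\nu^*(G)+o(N)$.
\item[(ii)] There are sets $X$ of $o(N)$ vertices such that the girth of $G-X$ tends to infinity and the non-isolated vertices of $G-X$ have a perfect matching.
\end{enumerate}
If the graphs are regular, then $\Ca(G)=(2-o(1))/N$ if and only if the maximum number of vertex-disjoint cycles in $G$ is $o(N)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm-structure}, with $\eta\to0$ slowly enough, shows that (i) implies (ii). Under (ii), the graph $G-X$ has at most $2\nu(G)$ non-isolated vertices. Theorem~\ref{thm-girth} and Lemma~\ref{lem-hub} then give
\[
\nu^*(G)\le D(G)\le(1+o(1))\nu(G)+o(N)\le\nu^*(G)+o(N).
\]

For regular graphs $\nu^*=N/2$, so (i) says that $\Ca(G)=(2-o(1))/N$. Let $\kappa$ be the maximum number of vertex-disjoint cycles. Under (ii), at most $|X|$ of these cycles meet $X$, and the lengths of the others tend to infinity. So $\kappa=o(N)$.

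Conversely, let $\kappa=o(N)$ and $g=\lceil\sqrt{N/(\kappa+1)}\rceil\to\infty$. Let $X$ be the vertex set of a maximal family of disjoint cycles shorter than $g$. Then $|X|\le g\kappa=o(N)$, and $G-X$ has girth at least $g$. Theorem~\ref{thm-girth} and Lemma~\ref{lem-hub} give $D(G)\le N/2+o(N)$.
\end{proof}

\begin{remark}
The condition $d=N^{o(1)}$ is exactly what is needed for capacity $(2-o(1))/N$. Suppose that $d\ge N^\alpha$ for a fixed $\alpha>0$. Deleting $o(N)$ vertices from a $d$-regular graph leaves average degree at least $d/2$, and hence girth $O(1/\alpha)$ by the Moore bound. So no sequence of such graphs has capacity $(2-o(1))/N$.
\end{remark}

\section{Concluding remarks and open questions}\label{sec-end}
We characterized the graphs that attain the matching bound up to $o(N)$. We found the second-order term of the capacity for vertex-transitive graphs of large girth and for sparse random regular graphs, and the leading term for sparse random placement with any fixed number of copies. The following questions remain open.
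\begin{enumerate}
\item[1)] What is the capacity of a random $d$-regular graph when $d=N^\alpha$ for a fixed $\alpha>0$?
\item[2)] For $r\ge3$, is the condition $K=N^{1+o(1)}$ in Theorem~\ref{thm-placement} necessary? By Corollary~\ref{cor-uniform}, long cycles cost exponentially little in this case, so a converse would need a different obstruction.
\item[3)] Which download vectors are achievable at large girth when some entries exceed $1/2$? The neighborhood inequality of \cite{SGT} then gives constraints beyond the covering inequalities.
\item[4)] Our schemes use very long files. How short can the files be in Theorem~\ref{thm-girth}?
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem-random}}\label{app}
We write $\approx$ for equality up to a factor $1+O(N^{-1+o(1)})$, and $(d)_j=d(d-1)\cdots(d-j+1)$.

\step{Subgraph probabilities.} For a fixed graph $H$ on $V$ with $b=O(\log N)$ edges,
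\begin{equation}\label{eq-sub}
\Pr(H\subseteq G)\approx(Nd)^{-b}\prod_{v\in V}(d)_{\deg_H(v)}.
\end{equation}
This is a standard switching estimate \cite{McKay}, and we recall the argument. Let $uv\notin H$, $f_u=d-\deg_H(u)$, $f_v=d-\deg_H(v)$ and $\gamma=(d+b)/N$. Adding edges one at a time, it suffices to show that
\[
\Pr(uv\in G\mid H\subseteq G)=(1+O(\gamma))\frac{f_uf_v}{Nd}.
\]
In a $d$-regular graph containing $H$ and $uv$, choose an oriented edge $wz\notin H$, disjoint from $uv$, such that $uw$ and $vz$ are non-edges. Replace $uv,wz$ by $uw,vz$. There are $(1-O(\gamma))Nd$ choices. To reverse this operation, one chooses edges $uw,vz$ outside $H$ such that $w\ne z$ and $wz$ is a non-edge. There are at most $f_uf_v$ choices, which proves the upper bound. Applying the upper bound two or three times shows that the expected number of reverse choices lost because $w=z$ or $wz\in G$ is $O(\gamma)f_uf_v$. This proves the lower bound.

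\step{Part (i).} By \eqref{eq-sub}, the expected number of $j$-cycles is $\approx(d-1)^j/(2j)$. The sum over $j\le(1-\varepsilon)\ell$ is $O(N^{1-\varepsilon})$, and Markov's inequality applies.

\step{Part (ii).} By \eqref{eq-sub}, $\Ex X_v\approx\mu$, and $\mu\ge N^\varepsilon$. Fix a directed $k$-cycle $C$ through $v$, and condition on $C\subseteq G$. We bound the expected number of directed $k$-cycles $C'$ through $v$.

Split $C'$ at the vertices it shares with $C$. Call a piece an \emph{ear} if it is not an edge of $C$. Exactly two choices of $C'$ have no ear.

If $C'$ has one ear, the rest of $C'$ is a path of $C$ that contains $v$ and has $i\ge0$ edges. By \eqref{eq-sub}, and up to the factor in $\approx$, the case $i=0$ contributes at most $(d-1)^{k-1}(d-2)(d-3)/(Nd)$. For $i\ge1$ there are $i+1$ such paths and two directions, and each choice contributes at most $(d-1)^{k-i-1}(d-2)^2/(Nd)$. Since $\sum_{i\ge1}(i+1)(d-1)^{-i}=(2d-3)/(d-2)^2$, the total is at most
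\[
\frac{(d-1)^{k-1}}{Nd}\big((d-2)(d-3)+2(2d-3)\big)=\mu.
\]

If $C'$ has $j\ge2$ ears, there are at most $(2k^3)^j$ ways to choose their ends, their lengths and the arcs of $C$ between them. Suppose that the ears have $b\le k$ edges in all. Up to the same factor, each choice contributes at most
\[
N^{b-j}\,\frac{(d(d-1))^{b-j}d^{2j}}{(Nd)^b}\le(d-1)^k\Big(\frac3{2N}\Big)^j.
\]
Summing over $j\ge2$ gives $O(\mu k^6/N)$.

Hence $\Ex[X_v\mid C\subseteq G]\le2+(1+N^{-1+o(1)})\mu$. Summing over $C$ bounds $\Ex X_v^2$, and yields $\Ex(X_v/\mu-1)^2=O(N^{-\varepsilon})$. Therefore $\Ex\sum_v|X_v/\mu-1|=O(N^{1-\varepsilon/2})$, and Markov's inequality completes the proof.\qed

\end{document}
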